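# Two-Sided Sum-Product Laws and Time Reversal for Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov chain that is read backwards in time is again a Markov chain. We determine when this remains true for a finite imprecise Markov chain, in the sense that some set of processes satisfies the sum-product law in both directions. This happens exactly when the chain can be assembled by substitution from precise chains, vacuous chains and chains that never change state. These are also the only chains for which past evidence can be carried forward as a likelihood on the current state. We assume neither homogeneity, stationarity nor positivity.

## 1 INTRODUCTION

An imprecise Markov chain describes a dynamical system by a set of stochastic processes, each of which respects given bounds on the transition probabilities. De Bock et al. [2021] isolated the property of such a set that makes inference efficient. Their *sum-product law* eliminates the last state from an inference, and thereby yields a recursion that runs from the future to the past. It involves no conditioning, and under mild conditions it holds for both complete independence and epistemic irrelevance. It can therefore be regarded as a Markov property in its own right.

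The classical Markov property has no preferred direction. One may just as well eliminate the first state, which is what the forward algorithm does. This raises a question that does not appear to have been asked: for which imprecise Markov chains can the sum-product law hold in both directions?

Two lines of work come close. Škulj [2015, 2025] studies reversibility by means of interval weights and sets of joint laws, and observes that reversal generally leads out of the usual class of models. In the theory of sublinear expectations and in economics, it is known that consistency with two orders of conditioning is very restrictive [Hu, 2011, Ellis, 2018]. Neither line settles our question. The sum-product law asks for much less than such consistency, and we allow any set of processes that satisfies it.

We give a complete answer. Three kinds of chains satisfy the law in both directions: precise chains, vacuous chains, which specify only the transitions that are possible, and frozen chains, which make one imprecise choice and keep it. The property is also preserved when one chain is substituted into another. Our main result is that there are no other examples. We derive this from a seemingly much weaker hypothesis, namely that a likelihood on one state can always be replaced by a likelihood on the next. The same classification therefore tells us when the forward algorithm survives imprecision.

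## 2 IMPRECISE MARKOV CHAINS

We work with upper expectations, which by conjugacy is equivalent to working with lower ones. All state spaces are finite and non-empty.

### 2.1 UPPER EXPECTATIONS AND CHAINS

A gamble on $\mathscr X$ is a real-valued function on $\mathscr X$, and $\mathbb I_U$ denotes the indicator of $U\subseteq\mathscr X$. An *upper expectation* $A$ on $\mathscr X$ is a monotone, sublinear functional on gambles that satisfies $A(f+c)=A(f)+c$ for constants $c$. It is the upper envelope of a unique compact convex set $\mathscr M(A)$ of probability mass functions [Walley, 1991]. By constant additivity, it suffices to specify $A$ on non-negative gambles. We call $A$ *full* if $A(\mathbb I_x)>0$ for all $x$.

An *upper transition operator* $T$ maps gambles on $\mathscr Y$ to gambles on $\mathscr X$ in such a way that every row $T_x\colon f\mapsto Tf(x)$ is an upper expectation. The transition $x\to y$ is *possible* if $T_x(\mathbb I_y)>0$.

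A *chain* on $\mathscr X_1,\dots,\mathscr X_n$ consists of an upper expectation $\overline E_1$ on $\mathscr X_1$ and upper transition operators $\overline T_1,\dots,\overline T_{n-1}$. Its marginals are $\overline E_{k+1}:=\overline E_k\circ\overline T_k$. A set of initial mass functions and sets of transition matrices $\mathscr T_k$ determine a chain through their upper envelopes.

We always discard the states of upper probability zero, so that all marginals are full. This is why the state space depends on time. Lower probabilities may be zero, and transitions may be impossible.

### 2.2 TWO-SIDED CHAINS

A process is a probability mass function on $\mathscr X_1\times\dots\times\mathscr X_n$. For a non-empty set $\mathscr P$ of processes, we write $\overline E$ for the supremum of their expectations. Following De Bock et al. [2021], $\mathscr P$ is *compatible* with $\overline E_1$ if $\overline E(f(X_1))=\overline E_1(f)$ for all $f$. It satisfies the *sum-product law* if, for all $k<n$ and all gambles $f,g,h$ with $h\ge0$,

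$$\overline E\big(g(X_{1:k})+h(X_{1:k})f(X_{k+1})\big)=\overline E\big(g(X_{1:k})+h(X_{1:k})\overline T_kf(X_k)\big).\tag{1}$$

**Definition 1.** *A chain is* two-sided *if some set of processes is compatible with $\overline E_1$, satisfies (1) and, for some upper transition operators $\overline R_1,\dots,\overline R_{n-1}$, also satisfies the reversed law*

$$\overline E\big(g(X_{k+1:n})+h(X_{k+1:n})f(X_k)\big)=\overline E\big(g(X_{k+1:n})+h(X_{k+1:n})\overline R_kf(X_{k+1})\big)\tag{2}$$

*for all $k<n$ and all gambles $f,g,h$ with $h\geq0$.*

We do not require that $\overline R_k=\overline T_k$, so every precise chain is two-sided.

### 2.3 FORWARD MESSAGES

Our second property asks that evidence about one state can be turned into virtual evidence [Pearl, 1988] about the next.

**Definition 2.** *A chain* admits messages *if for all $k<n$ and every gamble $h\ge0$ on $\mathscr X_k$, there is a gamble $m\ge0$ on $\mathscr X_{k+1}$ such that*

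$$\overline E_k(h\,\overline T_kf)=\overline E_{k+1}(mf)\quad\text{for all }f\ge0.\tag{3}$$

Given likelihoods $h_1,h_2,\ldots\ge0$, we can then let $m_1:=h_1$ and let $m_{k+1}$ be $h_{k+1}$ times the message of $m_k$. By induction, every compatible set of processes that satisfies (1) has

$$\overline E\Big(f(X_k)\prod_{\ell\le k}h_\ell(X_\ell)\Big)=\overline E_k(m_kf)\quad\text{for all }f\geq0.$$

For a precise chain, this is the forward algorithm.

**Proposition 1.** *A two-sided chain admits messages.*

*Proof.* Equation (1) with $g=0$ and $h=1$ shows that $\overline E(f(X_k))=\overline E_k(f)$ for all $k$. For $h,f\geq0$, evaluate $\overline E(h(X_k)f(X_{k+1}))$ once with (1) and once with (2). This gives (3) with $m=\overline R_kh$. □

**Example 1.** *A machine is up ($u$) or down ($d$), initially with equal probability. A machine that is down is repaired with probability $1/2$. One that is up fails with a probability between $1/10$ and $1/5$. At time 2, the probability of $d$ then ranges over $[0.3,0.35]$.*

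*For $h=\mathbb I_d$, the left-hand side of (3) is $(f(u)+f(d))/4$. The choices $f=\mathbb I_u$ and $f=\mathbb I_d$ force $m(u)=5/14$ and $m(d)=5/7$. But then $\overline E_2(m)=27/56\ne1/2$, so (3) fails for $f=1$. This chain is therefore not two-sided.* ◇

## 3 MODULES AND SPLITS

A *gauge* on $\mathscr X$ is a monotone, sublinear functional $S$ on the non-negative gambles with $S(\mathbb I_x)>0$ for all $x$. Gauges are Lipschitz continuous, and full upper expectations are gauges. For $x\ne x'$, the *pair function* of $S$ is

$$S^{xx'}(u,v):=S\Big(u\frac{\mathbb I_x}{S(\mathbb I_x)}+v\frac{\mathbb I_{x'}}{S(\mathbb I_{x'})}\Big)\quad\text{for all }u,v\ge0.$$

The symbol $\oplus$ always stands for either $+$ or $\max$. A *$\oplus$-distribution* is a probability mass function in the first case, and a non-zero vector of zeros and ones in the second. We say that $S$ *$\oplus$-splits* along a partition $\mathscr D$ if

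$$S(h)=\bigoplus_{D\in\mathscr D}S(h\mathbb I_D)\quad\text{for all }h\ge0.$$

In that case $S^{xx'}=\oplus$ whenever $x$ and $x'$ lie in different blocks. The split is *non-trivial* if there are at least two blocks.

For a full upper expectation $A$ and a non-empty set $U$, let $A_U(h):=A(h\mathbb I_U)/A(\mathbb I_U)$ for $h\geq 0$. We call $U$ a *module* of $A$ if, for $h\ge0$, the value $A(h)$ is determined by $A_U(h)$ and the values of $h$ outside $U$. Equivalently, $A(h)$ does not change when $h$ is replaced on $U$ by the constant $A_U(h)$.

For a partition $\mathscr D$ into modules, it follows that $A(h)=\Gamma(D\mapsto A_D(h))$. Here the *quotient* $\Gamma$ is the restriction of $A$ to the gambles that are constant on blocks. By this formula, the modules and splits of $\Gamma$ correspond exactly to those of $A$ that consist of unions of blocks.

**Lemma 1.** *Let $A$ be a full upper expectation and $S$ a gauge.*

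1. *If $U$ is a module of $A$, then $A_U$ is an upper expectation on $U$.*
2. *If $A$ $\oplus$-splits along $\mathscr D$, then the blocks are modules and $(A(\mathbb I_D))_{D\in\mathscr D}$ is a $\oplus$-distribution.*
3. *If $S$ $\oplus$-splits along two partitions, then it does so along their common refinement. It cannot have non-trivial splits for both $+$ and $\max$.*

*Proof.* For the first claim, let $h\ge0$ vanish outside $U$ and let $c\ge0$. Replacing $h+c$ on $U$ by a constant gives $A(h)+c=c+(A_U(h+c)-c)A(\mathbb I_U)$. Hence $A_U(h+c)=A_U(h)+c$.

In the second claim, only the weights for $\max$ need an argument. We have $1+A(\mathbb I_D)=A(1+\mathbb I_D)\le\max\{2A(\mathbb I_D),1\}$, so $A(\mathbb I_D)=1$.

For the third, apply one split to each term of the other. Finally, for any two non-trivial partitions there is a pair $x,x'$ that both separate, and $S^{xx'}(1,1)$ cannot equal both 2 and 1. □

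The next two lemmas produce a split from a functional equation that involves one fixed gamble $\theta$.

**Lemma 2.** *Let $S$ be a gauge and $\theta\ge0$ a gamble such that*

$$S\big(f\cdot(1\oplus s\theta)\big)=S(f)\oplus sS(f\theta)$$

*for all gambles $f\ge0$ and all numbers $s\ge0$. Then $S$ $\oplus$-splits along the level sets of $\theta$.*

*Proof.* Let $\lambda_1<\dots<\lambda_d$ be the values of $\theta$, with level sets $L_1,\dots,L_d$. We may assume that $d\geq2$. Fix $f\ge0$.

First let $\oplus=+$. For $\psi\in\mathbb R^d_{\ge0}$, put $F(\psi):=S(f\sum_i\psi_i\mathbb I_{L_i})$. With coordinatewise products, the hypothesis gives $F(\psi(1+s\lambda))=F(\psi)+sF(\psi\lambda)$. Consider a polynomial

$$\omega(z)=c\prod_{i=1}^{d-1}(1+s_iz)=\sum_{j=0}^{d-1}\omega_jz^j$$

with $c>0$ and distinct $s_i>0$. Induction on the number of factors gives $F(\psi\,\omega(\lambda))=\sum_j\omega_jF(\psi\lambda^j)$.

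These polynomials form a non-empty open subset of the space of polynomials of degree less than $d$. Evaluation at $\lambda_1,\dots,\lambda_d$ is a linear isomorphism from that space to $\mathbb R^d$, so their images form an open subset $O$ of the positive orthant. Thus, for every strictly positive $\psi$, $F$ agrees with a linear function on $\psi O$. These open sets cover the positive orthant, which is connected. Hence $F$ is linear there, and by continuity also on its closure. In particular, $S(f)=\sum_iS(f\mathbb I_{L_i})$.

Now let $\oplus=\max$. Put $L:=L_d$, $f_t:=f\mathbb I_{L^c}+tf\mathbb I_L$ and $G(t):=S(f_t)$. For $t>0$ and $\rho>1$ with $\rho\lambda_{d-1}\le\lambda_d$, apply the hypothesis to $f_t$ and $s=\rho/\lambda_d$. This gives

$$G(\rho t)=\max\{G(t),\rho K_t\},\quad\text{with }K_t:=S(f_t\theta)/\lambda_d\le G(t).$$

So the right derivative of $G$ at $t$ is either $0$ or $G(t)/t$. Since $G$ is convex and non-decreasing, it is constant up to some $t_0\in[0,\infty]$, and $G(t)/t$ is constant beyond $t_0$. Therefore

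$$S(f)=\max\Big\{G(0),\lim_{t\to\infty}G(t)/t\Big\}=\max\{S(f\mathbb I_{L^c}),S(f\mathbb I_L)\}.$$

Induction on $d$, applied to the restriction of $S$ to $L^c$, completes the proof. □

**Lemma 3.** *Let $S$ be a full upper expectation, $\theta\ge0$ a non-constant gamble, and $\gamma$ a gauge on two points with $\gamma(1,0)=\gamma(0,1)=1$. If*

$$S\big(f\,\gamma(1,s\theta)\big)=\gamma\big(S(f),sS(f\theta)\big)\quad\text{for all }f\ge0\text{ and }s\ge0,\tag{4}$$

*then $\gamma$ is either $+$ or $\max$.*

*Proof.* The function $\varphi(t):=\gamma(1,t)$ determines $\gamma$. It is convex and non-decreasing, and $\max\{1,t\}\le\varphi(t)\le1+t$. Let $\lambda:=S(\theta)$ and $\mu:=\min\theta$. Since $S$ is full, $\mu<\lambda$.

Choose $q\in\mathscr M(S)$ with $E_q(\theta)=\lambda$. For every $s>0$, Equation (4) with $f=1$ gives

$$E_q(\varphi(s\theta))\le S(\varphi(s\theta))=\varphi(E_q(s\theta)).$$

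Jensen's inequality therefore holds with equality. So $\varphi$ is affine on $[s\theta_-,s\theta_+]$, where $\theta_-$ and $\theta_+$ are the extreme values of $\theta$ on the support of $q$. If $\theta_-<\theta_+$, the interiors of these intervals cover $(0,\infty)$. Then $\varphi$ is affine, and hence $\varphi(t)=1+t$.

Otherwise, $S(\mathbb I_L)=1$ for $L:=\{\theta=\lambda\}$. Let $J:=\{\theta=\mu\}$ and $\delta(v):=S(\mathbb I_L+v\mathbb I_J)$. This non-decreasing function equals 1 on $[0,1]$ and is unbounded, so there is a largest $\sigma\ge1$ with $\delta(\sigma)=1$.

Fix $s>0$. If $\varphi(s\mu)=\varphi(s\lambda)$, then convexity and monotonicity give $\varphi(s\lambda)=\varphi(0)=1$. If not, then $v:=\sigma\varphi(s\lambda)/\varphi(s\mu)$ exceeds $\sigma$, so $\delta(v)>1$. Equation (4) with $f=\mathbb I_L+v\mathbb I_J$ gives

$$\gamma(1,s\lambda)=\varphi(s\lambda)\delta(\sigma)=\gamma\big(\delta(v),sS(f\theta)\big)\ge\gamma(\delta(v),s\lambda).$$

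The convex, non-decreasing function $\gamma(\cdot,s\lambda)$ is therefore constant on $[0,\delta(v)]$, so $\varphi(s\lambda)=\gamma(0,s\lambda)=s\lambda$. Hence $\varphi(t)\in\{1,t\}$ for all $t>0$, which means that $\varphi(t)=\max\{1,t\}$. □

Lemma 3 is in the spirit of the classical characterisations of $L^p$ norms [Bohnenblust, 1940]. Constant additivity is what leaves only the two extreme exponents.

## 4 STRUCTURE THEOREMS

We first solve Equation (3) for a single transition, and then fit the solutions together.

### 4.1 A SINGLE STEP

A *step* is a chain with two time points. We denote its state spaces by $\mathscr X$ and $\mathscr Y$, its upper transition operator by $T$, and its marginals by $A$ and $B=A\circ T$. Let

$$\kappa(x,y):=T_x(\mathbb I_y)/B(\mathbb I_y).$$

The *row classes* $a\subseteq\mathscr X$ group the states whose rows in $\kappa$ are proportional. The *column classes* $b\subseteq\mathscr Y$ do the same for columns. The possible transitions form a bipartite graph without isolated vertices, and each connected *component* $c$ of this graph has sides $\mathscr X^c$ and $\mathscr Y^c$. A component has a single row class if and only if it has a single column class, and we then call it *trivial*.

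**Definition 3.** *A step is in* normal form *if, for all $h,f\ge0$,*

$$A(h)=\Gamma\Big(c\mapsto\bigoplus_{a\subseteq\mathscr X^c}\pi(a)A_a(h)\Big),\tag{5}$$

$$T_xf=\bigoplus_{b\subseteq\mathscr Y^c}P(a,b)B_b(f)\quad\text{for }x\in a\subseteq\mathscr X^c.\tag{6}$$

*Here $\Gamma$, $A_a$ and $B_b$ are upper expectations on the set of components, on $a$ and on $b$, respectively. Each component has its own operation $\oplus=\oplus_c$, and within that component $\pi$ and every $P(a,\cdot)$ are $\oplus_c$-distributions.*

So within a component, the classes evolve either precisely or vacuously. For a trivial component, both operations fit. With $\pi'(b):=\bigoplus_a\pi(a)P(a,b)$, Equations (5) and (6) imply that

$$B(f)=\Gamma\Big(c\mapsto\bigoplus_{b\subseteq\mathscr Y^c}\pi'(b)B_b(f)\Big).\tag{7}$$

The sets $\mathscr X^c$ and $\mathscr Y^c$ are thus modules of $A$ and $B$, with the same quotient $\Gamma$. The functionals $A_a$ and $B_b$ agree with the notation of Section 3.

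**Theorem 1.** *A step that admits messages is in normal form.*

*Proof.* We proceed in four parts.

*A symmetric identity.* Taking $f=\mathbb I_y$ in (3) shows that the message of $h$ is unique and has the value $R_yh:=A(h\kappa(\cdot,y))$ at $y$. Taking $h=\mathbb I_x$ then gives $T_xf=B(f\kappa(x,\cdot))$ for $f\geq0$. Equation (3) reads

$$A(h\,Tf)=B(f\,Rh)\quad\text{for all }h,f\ge0.\tag{8}$$

Since $T_x1=R_y1=1$, proportional rows of $\kappa$ are equal, and so are proportional columns.

Let $N(x)$ and $N(y)$ denote neighbourhoods in the graph. Then $T_x$ is a full upper expectation on $N(x)$ with the same pair functions as $B$. Likewise, $R_y$ is a gauge on $N(y)$ with the same pair functions as $A$.

For $x'\ne x$, define $\theta_{xx'}:=\kappa(x',\cdot)/\kappa(x,\cdot)$ on $N(x)$. In (8), take $h=\mathbb I_x/A(\mathbb I_x)+s\mathbb I_{x'}/A(\mathbb I_{x'})$ and let $f$ vanish outside $N(x)$. This gives

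$$T_x\big(fA^{xx'}(1,s\theta_{xx'})\big)=A^{xx'}\big(T_xf,\,sT_x(f\theta_{xx'})\big).\tag{9}$$

Symmetrically, with $\eta_{yy'}:=\kappa(\cdot,y')/\kappa(\cdot,y)$ on $N(y)$,

$$R_y\big(hB^{yy'}(1,s\eta_{yy'})\big)=B^{yy'}\big(R_yh,\,sR_y(h\eta_{yy'})\big).\tag{10}$$

*One operation per component.* If $\theta_{xx'}$ is non-constant, then (9) and Lemma 3 show that $A^{xx'}$ is $+$ or $\max$. By Lemma 2, $T_x$ splits with this operation along the level sets of $\theta_{xx'}$. Two states of $N(x)$ share a level set for every $x'$ exactly when their columns are proportional.

Call $x$ *branching* if $N(x)$ contains at least two column classes. By Lemma 1, a branching $x$ has a unique operation $\oplus_x$ with which $T_x$ splits along these classes. Moreover,

- (a) $A^{xx'}=\oplus_x$ whenever $\theta_{xx'}$ is non-constant;
- (b) $B^{yy'}=\oplus_x$ whenever $y,y'\in N(x)$ lie in different classes.

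Let $x$ and $x'$ be distinct branching states with a common neighbour. If $\theta_{xx'}$ and $\theta_{x'x}$ are both non-constant, then (a) gives $\oplus_x=\oplus_{x'}$. If, say, $\theta_{xx'}$ is constant, then it is positive. In that case $N(x)\subseteq N(x')$, and (b) gives the same conclusion.

Any two branching states in a component are linked by a sequence of such pairs. Indeed, on a shortest path between them, every intermediate state of $\mathscr X$ is branching, because otherwise its two neighbours on the path would have the same neighbourhood and the path could be shortened. So all branching states of a component $c$ share one operation $\oplus_c$. If there are none, choose $\oplus_c$ arbitrarily.

*The classes are modules.* If $\eta_{yy'}$ is non-constant, then $y$ and $y'$ lie in different classes and have a common neighbour. So $B^{yy'}=\oplus_c$ by (b). By (10) and Lemmas 1 and 2, $R_y$ therefore $\oplus_c$-splits along the row classes in $N(y)$. We now have

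$$T_xf=\bigoplus_b\kappa(x,b)B(f\mathbb I_b)\quad\text{and}\quad R_yh=\bigoplus_a\kappa(a,y)A(h\mathbb I_a),$$

where, here and below, the operation is that of the component concerned.

Since $A(h)=B(Rh)$ and $B(f)=A(Tf)$, it follows that

$$A(h)=\hat A\big((A(h\mathbb I_a))_a\big)\quad\text{and}\quad B(f)=\hat B\big((B(f\mathbb I_b))_b\big),$$

where $\hat A(v):=A(\sum_av_a\mathbb I_a/A(\mathbb I_a))$, and similarly for $\hat B$. So the classes are modules. By Lemma 1, $A_a$ and $B_b$ are upper expectations, and (6) holds with $P(a,b):=T_x(\mathbb I_b)=\kappa(a,b)B(\mathbb I_b)$.

*The initial model.* Apply (8) to $h=\sum_av_a\mathbb I_a/A(\mathbb I_a)$ and $f=\sum_bw_b\mathbb I_b$. For all vectors $v,w\geq 0$, we obtain

$$\hat A\Big(\big(\textstyle\bigoplus_bv_aP(a,b)w_b\big)_a\Big)=\hat B\Big(\big(\textstyle\bigoplus_av_aP(a,b)w_b\big)_b\Big).$$

Let $Q(b,a):=P(a,b)/\bigoplus_{a'}P(a',b)$, and form matrix products in each component with $\oplus_c$ as addition. The choice $w=1$ gives $\hat A(v)=\hat B(vP)$. The choice $v=1$ and $w_b=u_b/\bigoplus_aP(a,b)$ gives $\hat B(u)=\hat A(uQ)$. Hence $\hat A(v)=\hat A(v(PQ)^j)$ for all $j$.

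If $\oplus_c=+$, then on $c$ the matrix $PQ$ is stochastic and irreducible, with a positive diagonal. There, $v(PQ)^j$ converges to $\sum_av_a$ times a fixed vector. If $\oplus_c=\max$, then by connectedness $v(PQ)^j$ is eventually constant on $c$, with value $\max_av_a$. Since $\hat A$ is continuous, $A(h)$ depends only on the numbers

$$t_c(h):=\bigoplus_{a\subseteq\mathscr X^c}A(h\mathbb I_a).$$

For any $a\subseteq\mathscr X^c$, the gambles $h\mathbb I_{\mathscr X^c}$ and $t_c(h)\mathbb I_a/A(\mathbb I_a)$ produce the same numbers. So $A(h\mathbb I_{\mathscr X^c})=t_c(h)$. Thus $\mathscr X^c$ is a module, and $A_{\mathscr X^c}$ $\oplus_c$-splits along the row classes. Lemma 1 now gives (5). □

The closest result to Theorem 1 that we know of is due to Hu [2011, Thm. 14]. For finite spaces with at least two states each, it says that two full upper expectations that can be iterated in either order on all joint gambles are both linear or both vacuous. That statement follows from Lemmas 2 and 3 with an injective $\theta$. Theorem 1 allows arbitrary dependence between the two states, and uses only products of non-negative gambles. In the independent case, such products impose no restriction at all, as is familiar from the factorisation property of De Cooman et al. [2011].

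Ellis [2018] does allow dependence, and derives expected utility over players' types from dynamic consistency. That hypothesis again concerns all gambles, and his assumptions exclude our vacuous alternative. The iteration that ends our proof is a form of the argument of Samet [1998], which Cerreia-Vioglio et al. [2023] extend to non-linear expectations.

For the converse, we use sets of joint laws of consecutive states, as does Škulj [2025].

**Proposition 2.** *If every step of a chain is in normal form, then the chain is two-sided.*

*Proof.* For one step, let $\mathscr K$ consist of the mass functions that vanish between different components and are given, for $x\in a\subseteq\mathscr X^c$ and $y\in b\subseteq\mathscr Y^c$, by

$$r(x,y)=\nu(c)\rho_c(a,b)p_a(x)q_b(y).$$

Here $\nu\in\mathscr M(\Gamma)$, $p_a\in\mathscr M(A_a)$ and $q_b\in\mathscr M(B_b)$. If $\oplus_c=+$, then $\rho_c(a,b)=\pi(a)P(a,b)$. If $\oplus_c=\max$, then $\rho_c$ is any mass function on the pairs with $P(a,b)=1$.

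The first marginals of $\mathscr K$ form a compact set, which is convex because the components and classes are disjoint. By (5) its upper envelope is $A$, so it equals $\mathscr M(A)$. By (6), $E_r(f\mid x)\le T_xf$ whenever $x$ has positive probability. For any given $f$ and any given first marginal, equality can be attained for all such $x$ at once. To do so, let each $q_b$ attain $B_b(f)$ and, if $\oplus_c=\max$, send the mass of each $a$ to a neighbouring class with the largest $B_b(f)$.

For $y\in b\subseteq\mathscr Y^c$ and $h\geq0$, define

$$\overline Rh(y):=\bigoplus_{a\subseteq\mathscr X^c}\frac{\pi(a)P(a,b)}{\pi'(b)}A_a(h).$$

This is an upper transition operator. By (7), the previous paragraph also applies with $\mathscr X$ and $\mathscr Y$ interchanged, and with $B$ and $\overline R$ in place of $A$ and $T$.

Let $\mathscr P$ consist of all Markov processes for which the law $r_k$ of $(X_k,X_{k+1})$ belongs to the set $\mathscr K$ of step $k$, for all $k<n$. The second marginals of step $k$ and the first marginals of step $k+1$ both range over $\mathscr M(\overline E_{k+1})$. Hence any consecutive $r_i,\dots,r_j$ with matching marginals extend to a process in $\mathscr P$. In particular, $\mathscr P$ is compatible with $\overline E_1$.

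The inequality $\le$ in (1) follows from the Markov property, the bound on the conditional expectations and $h\geq0$. For the other inequality, take any process in $\mathscr P$ and keep the law of $X_{1:k}$. Replace $r_k$ by an element with the same first marginal that attains $\overline T_kf$, and extend. Since the Markov property is symmetric in time, the same argument proves (2). □

### 4.2 THE WHOLE CHAIN

Consecutive steps share a marginal, so their normal forms constrain each other. To resolve these constraints, we need to know how modules can intersect. Two sets *overlap* if they meet and neither contains the other.

The following lemma is an analogue of the overlap theorem of Gorman [1968]. Our use of it follows the pattern of modular decomposition [Möhring and Radermacher, 1984].

**Lemma 4.** *Let $A$ be a full upper expectation on $\mathscr X$.*

1. *If two modules $U$ and $V$ overlap, then $U\cup V$ is a module and $A_{U\cup V}$ splits along $\{U\setminus V,\,U\cap V,\,V\setminus U\}$.*
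2. *No module overlaps a block of the finest partition along which $A$ $\oplus$-splits.*
3. *If $|\mathscr X|\ge2$ and $A$ has no non-trivial split, then its maximal proper modules partition $\mathscr X$.*

*Proof.* Let $\Pi_U$ be the operator that replaces a gamble $f$ on $U$ by the constant $A_U(f)$, and similarly for $\Pi_V$. Identify the gambles that are constant on $U$ with the gambles on $\mathscr X/U$, the space in which $U$ is collapsed to a point.

Consider the step from $\mathscr X/U$ to $\mathscr X/V$ with initial model $A$ and operator $\Pi_U$. For $h\ge0$ constant on $U$ and $f\ge0$ constant on $V$,

$$A(h\,\Pi_Uf)=A(hf)=A(f\,\Pi_Vh).$$

So this step admits messages. One of its components has row classes corresponding to $U$ and $V\setminus U$, and column classes corresponding to $V$ and $U\setminus V$.

Apply Theorem 1 and use $A=A\circ\Pi_U=A\circ\Pi_V$. Equations (5) and (7) show that $U\cup V$ is a module. They also show that $A_{U\cup V}$ splits, with the same operation, along $\{U,V\setminus U\}$ and along $\{V,U\setminus V\}$. Taking the common refinement proves the first claim.

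Suppose next that a module $U$ overlaps a block $D$ of the finest $\oplus$-split. The first claim gives a split of $A_{U\cup D}$. Its operation is $\oplus$, as we see from the pair function of a state in $D$ and a state in $U\setminus D$. So $D$ can be split further, which is a contradiction.

Finally, the maximal proper modules cover $\mathscr X$, because singletons are modules. If two of them met, their union would be a strictly larger module and hence equal $\mathscr X$. The first claim would then give a non-trivial split of $A$. □

From now on, we allow chains on any interval of time points. A *$\oplus$-chain* is one for which the initial model and all rows have the form $f\mapsto\bigoplus_yp(y)f(y)$ on non-negative gambles, with $p$ a $\oplus$-distribution. There are three kinds of *basic* chains:

- a *precise* chain is a $+$-chain;
- a *vacuous* chain is a $\max$-chain;
- a *frozen* chain has an arbitrary initial model, and its transitions are deterministic bijections. This includes every chain with a single time point.

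A *corridor* is a sequence of states $z_i,\dots,z_j$ at consecutive times, with $i\le j$, such that for $i\le k<j$ the only possible successor of $z_k$ is $z_{k+1}$ and the only possible predecessor of $z_{k+1}$ is $z_k$. We can *substitute* an inner chain, defined on the times $i,\dots,j$, for such a corridor. On reaching $z_i$, the system runs the inner chain, and afterwards it continues as it would from $z_j$.

Formally, let the inner chain have state spaces $\mathscr X'_k$, marginals $\overline E'_k$ and operators $\overline T'_k$. We replace $z_k$ by the set $\mathscr X'_k$. For a gamble $f$ on the new space at time $k$, let $\hat f$ equal $\overline E'_k(f)$ at $z_k$ and $f$ elsewhere, with $\hat f=f$ if $k\notin[i,j]$. The new initial model is $f\mapsto\overline E_1(\hat f)$, and the new operators are

$$\overline T^*_kf(x):=\begin{cases}\overline T'_kf(x)&\text{if }x\in\mathscr X'_k\text{ and }k<j,\\ \overline T_jf(z_j)&\text{if }x\in\mathscr X'_k\text{ and }k=j,\\ \overline T_k\hat f(x)&\text{otherwise.}\end{cases}$$

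By induction, the new marginals are $f\mapsto\overline E_k(\hat f)$. We can now state our main result.

**Theorem 2.** *For any chain, the following are equivalent.*

1. *It is two-sided.*
2. *It admits messages.*
3. *Each of its steps is in normal form.*
4. *It can be built from precise, vacuous and frozen chains by finitely many substitutions.*

*Proof.* The first three statements are equivalent by Proposition 1, Theorem 1 and Proposition 2.

*The fourth statement implies the second.* Basic chains admit messages. In a precise chain, take $m(y)=E(h(X_k)\mid X_{k+1}=y)$. In a vacuous or frozen one, take the maximum of $h$ over the possible predecessors of $y$.

Now suppose that an outer and an inner chain both admit messages, and fix $h\geq0$ on the new space at time $k$. If $k<i$ or $k\ge j$, the left-hand side of (3) for the new chain is $\overline E_k(\hat h\,\overline T_k\hat f)$. So we can use the outer message of $\hat h$, extended as a constant over $\mathscr X'_i$ when $k+1=i$.

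If $i\le k<j$, let $m'$ be the inner message of the restriction of $h$ to $\mathscr X'_k$. Let $h^\circ$ equal 1 at $z_k$ and $h$ elsewhere, and let $m^\circ$ be its outer message. Let $f^\circ$ equal $\overline E'_{k+1}(m'f)$ at $z_{k+1}$ and $f$ elsewhere. By the corridor property, the left-hand side of (3) is

$$\overline E_k(h^\circ\,\overline T_kf^\circ)=\overline E_{k+1}(m^\circ f^\circ).$$

So the required message equals $m^\circ(z_{k+1})m'$ on $\mathscr X'_{k+1}$ and $m^\circ$ elsewhere.

*The second statement implies the fourth.* We use induction on the total number of states $\sum_k|\mathscr X_k|$. A chain with one time point is frozen, so assume that there are at least two. For a set $F$ of components of a step, write $\mathscr X^F$ and $\mathscr Y^F$ for the unions of their sides.

We will partition each $\mathscr X_k$ into a family $\mathscr D_k$ of modules of $\overline E_k$. We will also *link* certain pairs of blocks at consecutive times, each pair being of the form $(\mathscr X^F,\mathscr Y^F)$. Every block $D\in\mathscr D_k$ with $k<n$ that is not linked to a later one will satisfy

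$$\overline T_kf(x)=\bigoplus_{D'\in\mathscr D_{k+1}}P_k(D,D')\,(\overline E_{k+1})_{D'}(f)\quad\text{for all }x\in D\text{ and }f\geq0,\tag{11}$$

for some $\oplus$-distribution $P_k(D,\cdot)$.

These data define a *skeleton* chain on the blocks. Its initial model is the quotient of $\overline E_1$. It moves deterministically along links, and according to $P_k$ otherwise. The maximal linked sequences $D_i,\dots,D_j$, including those with $i=j$, are disjoint corridors that cover the skeleton.

Each of them carries a chain, with initial model $(\overline E_i)_{D_i}$ and the restrictions of the operators $\overline T_k$. Along a link we have $\overline T_k(f\mathbb I_{D_{k+1}})=\mathbb I_{D_k}\overline T_kf$, so the marginals of this chain are $(\overline E_k)_{D_k}$. It admits messages, as we see by restricting (3) to gambles supported on these blocks. By (11), substituting all these chains into the skeleton returns the original chain.

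It therefore suffices to find a basic skeleton with at least two such corridors, since the induction hypothesis then applies to each. We distinguish two cases.

*Case 1: some marginal has a non-trivial split, or some step has a single component.* Let $\oplus$ be the operation of one such split or component, and assign $\oplus$ to all trivial components. Let $\mathscr D_k$ be the finest partition along which $\overline E_k$ $\oplus$-splits.

Consider a step, with quotient $\Gamma$, and let $F$ be a block of the finest partition along which $\Gamma$ $\oplus$-splits. By (5) and (7), $\mathscr X^F$ and $\mathscr Y^F$ are unions of blocks. There are three possibilities.

- If $F=\{c\}$ and $\oplus_c=\oplus$, then all classes of $c$ are unions of blocks. Splitting each $B_b$ in (6) gives (11) for the blocks in $\mathscr X^c$. We add no link.
- If $F=\{c\}$ and $\oplus_c\ne\oplus$, then $c$ is non-trivial, so both of its sides have non-trivial $\oplus_c$-splits. By Lemma 1, each side is a single block. We link them.
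- If $|F|\ge2$, we claim that $\mathscr X^F$ is again a single block. Suppose not. By Lemma 4, the blocks in $\mathscr X^F$ and the modules $\mathscr X^c$, $c\in F$, are pairwise nested or disjoint. The maximal ones among them partition $\mathscr X^F$ into at least two sets. Each of these is both a union of blocks and a union of sets $\mathscr X^c$. This $\oplus$-splits $F$ further, which is a contradiction. The same argument applies to $\mathscr Y^F$, and we link the two.

The skeleton is a $\oplus$-chain. It has at least two of the required corridors, because either some $\mathscr D_k$ has two blocks or some step has no link.

*Case 2: no marginal has a non-trivial split, and every step has at least two components.* Let $\mathscr D_k$ consist of the maximal proper modules of $\overline E_k$, which form a partition by Lemma 4. In any step, each $\mathscr X^c$ and each $\mathscr Y^c$ is a proper module, and hence lies within a block.

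Furthermore, $\mathscr X^F$ is a module of $A$ exactly when $F$ is a module of $\Gamma$, and this holds exactly when $\mathscr Y^F$ is a module of $B$. So the blocks on the two sides are the sets $\mathscr X^F$ and $\mathscr Y^F$, with $F$ a maximal proper module of $\Gamma$. We link all these pairs. The skeleton is then frozen and has at least two states at each time. □

**Example 2.** *Suppose that our machine starts in $u$ and fails with probability exactly $1/10$. Every breakdown now lasts two time steps, so it passes through $d\to d'\to u$. In this precise chain, $d$ at time $k$ and $d'$ at time $k+1$ form a corridor. For each such corridor we may substitute a frozen chain that selects the type of fault from an arbitrary set of distributions. For each type, we may then substitute a vacuous chain that lists the possible courses of the repair. By Theorem 2, the result is two-sided.*

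*Suppose instead that there are two types of fault with different durations, with paths $d_1\to u$ and $d_2\to d'\to u$. Then $\overline E_2$ $+$-splits along $\{\{u\},\{d_1,d_2\}\}$. If $n\geq3$ and the chain is two-sided, then $\{u,d_1\}$ is a module as well, because it is a side of a component of the second step. By Lemma 4, $\overline E_2$ is then linear. Any imprecision about the type of fault now destroys two-sidedness.* ◇

## 5 SPECIAL CASES

For many common models, the classification takes a much simpler form.

### 5.1 CONNECTED TRANSITION GRAPHS

**Corollary 1.** *Suppose that all transitions are possible. Then the chain is two-sided if and only if there are partitions $\mathscr D_k$ of $\mathscr X_k$, a precise chain $(\pi,P_1,\dots,P_{n-1})$ on their blocks, and upper expectations $S_{k,D}$ on the blocks $D\in\mathscr D_k$, such that*

$$\overline E_1(f)=\sum_{D\in\mathscr D_1}\pi(D)S_{1,D}(f)\quad\text{and}\quad\overline T_kf(x)=\sum_{D'\in\mathscr D_{k+1}}P_k(D,D')S_{k+1,D'}(f)\quad\text{for }x\in D\in\mathscr D_k.$$

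*Proof.* Such a chain is a precise one in which chains with a single time point have been substituted, so it is two-sided.

Conversely, every step has one component. If its operation is $\max$, then all $P(a,b)$ in (6) equal 1, so all rows coincide and the component is trivial. We can therefore take $\oplus=+$ throughout Case 1 of the proof of Theorem 2. That construction creates no links, and (11) is the stated formula. □

In other words, the chain is a precise hidden Markov chain with imprecise emissions, and the outcome of an imprecise choice has no influence on the future.

**Corollary 2.** *Consider a step of a two-sided chain whose graph is connected, and whose matrix of upper transition probabilities has no two proportional columns. Then either $T$ is linear, or $T_xf=\max_{y\in N(x)}f(y)$ for all $x$ and $f$.*

*Proof.* There is one component and the column classes are singletons, so this is Equation (6). □

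This applies, for instance, to birth-death chains on at least three states in which staying and moving to a neighbour are always possible, as soon as every state can have been reached.

**Example 3.** *The epidemic model of De Bock et al. [2021] has $\overline T_kf=(1-\varepsilon)Tf+\varepsilon\max f$, for a transition matrix $T$ and $0<\varepsilon<1$. All transitions are possible. In each row, every non-empty proper subset of states has upper and lower probabilities that differ by $\varepsilon$. So the partitions in Corollary 1 would have to be trivial from time 2 onwards. For $n\ge3$, this would force all rows of $T$ to coincide. The model is therefore not two-sided, however small $\varepsilon$ is.* ◇

### 5.2 SEPARATELY SPECIFIED ROWS

Definition 1 leaves the choice of the set of processes free. We now consider the usual choices, which are the sets $\mathscr P^{\mathrm M}$ and $\mathscr P^{\mathrm{EI}}$ that correspond to complete independence and epistemic irrelevance. Suppose that the sets $\mathscr T_k$ have separately specified rows. Then both choices satisfy the second-order sum-product law [De Bock et al., 2021, Prop. 2]. That law implies (1), and also that

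$$\overline E\big(\phi(X_k,X_{k+1})\big)=\overline E_k\big(x\mapsto[\overline T_k\phi(x,\cdot)](x)\big)\quad\text{for all gambles }\phi.\tag{12}$$

**Corollary 3.** *Suppose that the rows are separately specified and that $\mathscr P^{\mathrm M}$ or $\mathscr P^{\mathrm{EI}}$ satisfies the reversed law (2). Consider a time $k<n$ with at least two states, each of positive lower probability, at which all transitions are possible. Then $\overline T_k$ is linear.*

*Proof.* We use the notation of Section 4.1 for step $k$, and write $\overline t$ and $\underline t$ for its upper and lower transition probabilities. Since messages are unique, $\overline R_kf(y)=A(f\kappa(\cdot,y))$ for $f\ge0$. As in Corollary 1, $A$ $+$-splits along the row classes. So every $p\in\mathscr M(A)$ gives $\kappa(\cdot,y)$ expectation 1, and the formula extends to all gambles $f$.

Fix $y$ and $x\ne x'$. Let $p\in\mathscr M(A)$ maximise the ratio $p(x)\overline t(x,y)/\big(p(x')\overline t(x',y)\big)$, and call the maximum $\tau>0$. For $f:=\mathbb I_x-\tau\mathbb I_{x'}$, we then have $\overline R_kf(y)=0$. By (2) and (12),

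$$\begin{aligned}0=\overline E\big(\mathbb I_y(X_{k+1})f(X_k)\big)&\ge p(x)\overline t(x,y)-\tau p(x')\underline t(x',y)\\&=\tau p(x')\big(\overline t(x',y)-\underline t(x',y)\big).\end{aligned}$$

Since $x'$ and $y$ were arbitrary, $\overline t=\underline t$. □

The weaker condition in Proposition 1 of De Bock et al. [2021] is what makes room for the imprecise examples. The chains in Corollary 1 are generated by the matrices

$$T(x,y)=P_k(D,D')q_{D'}(y)\quad\text{for }x\in D\text{ and }y\in D',$$

with $q_{D'}\in\mathscr M(S_{k+1,D'})$. Their rows are coupled, but for every gamble a single matrix attains the bound in all rows. The corresponding set $\mathscr P^{\mathrm M}$ has the same form when it is read backwards, and so satisfies both laws. Grand-Clément et al. [2024] show that coupled models of this kind are equivalent to their rectangular extensions for policy evaluation, when rewards do not depend on the next state. Corollary 3 shows that time reversal tells them apart.

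## 6 CONCLUSION

We have classified the finite imprecise Markov chains for which the sum-product law can hold in both directions of time. They are generated, under substitution, by precise, vacuous and frozen chains. Imprecision that falls short of complete ignorance is thus confined to choices between alternatives that are entered in the same way, last equally long and are left in the same way. For every other chain, some likelihood on one state cannot be replaced by any likelihood on the next.

Two questions remain open. First, our messages are single gambles on the current state. Richer finite-dimensional summaries of the past may exist for a larger class of chains, and Theorem 2 does not describe that class. Second, our proofs use the finiteness of the state spaces, and we do not know what replaces the three kinds of basic chains for infinite state spaces or in continuous time.
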